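# Self-Tuning Distributed ADMM with Near-Linear Dependence on the Network Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a distributed ADMM in which every link adjusts its own penalty. The network is fixed, undirected, and connected, the agents have no identifiers and solve their local subproblems exactly, and packets may be lost independently over time. For convex problems with a known radius bound, the method attains, up to a logarithm, the standard ergodic bound of ADMM with the best link penalties chosen in hindsight. For smooth convex costs with a strongly convex sum, a suitably restarted version needs $O(D\sqrt\kappa\log N\log(1/\varepsilon))$ lossless rounds. Here $N$ is the number of agents, $D$ the diameter, and $\kappa$ the ratio of total smoothness to strong convexity. No spectral gap appears. At a polylogarithmic price, all knowledge of the graph and of the cost parameters can be dropped. Delivery probability $p$ and confidence $1-\delta$ then cost a further factor $1/(p\delta)$. We also prove that every deterministic linear averaging protocol without identifiers needs $\Omega(N)$ rounds to reach constant accuracy on some network of diameter three. The proposed method needs $O(\log N)$.

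**Keywords:** distributed optimization, ADMM, average consensus, adaptive penalties, packet losses

## 1 Introduction

Most distributed optimization algorithms combine local computations with a protocol that brings the agents to agreement. Carnevale, Bastianello, Notarstefano, and Carli [5] use ADMM as this protocol inside Newton-like schemes, because it tolerates asynchrony and packet losses [2, 3]. Their analysis requires the optimization to be slower than the consensus layer, which has a single fixed penalty $\rho$. This raises two questions: how fast can that layer be, and can the agents find good penalties by themselves?

The standard answers to the first question are spectral. If $\chi$ is the condition number of a gossip matrix, accelerated methods need $O(\sqrt{\chi\kappa}\log(1/\varepsilon))$ rounds for smooth strongly convex costs [20] and $O(\sqrt\chi/\varepsilon)$ rounds for Lipschitz costs [21]. The weights can be optimized centrally [4]. With locally chosen weights and a tight bound on $N$, averaging takes $O(N\log(1/\varepsilon))$ rounds [17]. Information, however, crosses the network in $D$ rounds. One always has $D=O(\sqrt\chi\log N)$ [7], and in a graph with a bottleneck $\sqrt\chi$ can be polynomial in $N$ while $D$ is constant.

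As for the second question, adaptive penalty rules are widely used [9, 14, 23]. Their analyses show that adaptation preserves convergence, but not that it competes with a good choice of link penalties. The parameter-free decentralized methods [6, 13] adapt the stepsizes and keep the gossip matrix fixed.

In this paper we add one scalar update per link to the ADMM protocol used in [5], and prove the following results.

- Given a radius bound, the method competes with the standard guarantee for every fixed choice of link penalties, under unknown and possibly asymmetric loss probabilities (Theorem 1).
- For smooth costs with a strongly convex sum, restarts give linear convergence with $D$ in place of $\sqrt\chi$, up to logarithms (Theorem 2). A further variant has no parameters (Theorem 3). Under losses, both guarantees hold with a prescribed probability.
- Deterministic linear protocols without identifiers need $\Omega(N)$ rounds even when $D=3$ (Theorem 4). Thus, letting the penalties depend on the data gives an exponential gain.

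The order $D\sqrt\kappa\log(1/\varepsilon)$ is that of the lower bound for span-type methods in [20]. It is also attained by aggregating gradients on a spanning tree, whose construction requires a leader, identifiers, or random bits. Agents without identifiers can instead exchange descriptions of their whole neighborhoods [10]. Our point is that ADMM itself nearly attains this order, with short messages, no routing structure, and no acknowledgments.

Several ingredients have precedents. Weights built on trees are used in [16] to obtain diameter bounds for Markov chains, and communication trees are designed for ADMM in [24]. A single penalty proportional to the norm of the multiplier appears in [14], and the two terms of our rule resemble the stepsizes of [8] and [12]. The closest analogue of Theorem 1 is Sherman's bound for centralized bilinear problems [22], where the dual variables also weight the primal regularizer. Weighting a Lyapunov function by inverse update probabilities follows [11], and the search over restart periods follows [19].

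Section 2 introduces the model, and Section 3 presents the algorithms and their guarantees. The proofs are in Section 4. Section 5 contains the lower bound for linear protocols.

**Notation.** Norms are Euclidean, $\mathbb B(a,R)$ is the closed ball with center $a$ and radius $R$, and $\iota_X$ is the convex indicator of $X$. We set $(s)_+:=\max\{s,0\}$ and $\Lambda(s):=1+\log(1+s)$. The letter $C$ denotes positive absolute constants, which may change from line to line.

## 2 Problem Setup

A network of $N\ge2$ agents has to solve

$$\min_{x\in\mathbb R^n} f(x):=\sum_{i=1}^N f_i(x),\tag{1}$$

where $f_i:\mathbb R^n\to\mathbb R$ is convex and known only to agent $i$. Averaging vectors $\theta_1,\dots,\theta_N$ is the case $f_i(x)=\frac12\|x-\theta_i\|^2$. The agents communicate in rounds over a graph $\mathcal G$ with edge set $\mathcal E$, and $\mathcal N_i$ is the set of neighbors of $i$. They can count rounds and store variables for each incident link. The indices $i,j$ serve only in the analysis.

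**Assumption 1 (Graph).** The graph $\mathcal G$ is undirected and connected, with diameter $D$. □

Let $\beta_{ij}^t=1$ if agent $i$ receives the packet of agent $j$ in round $t$, and $\beta_{ij}^t=0$ otherwise. The sender does not observe $\beta_{ij}^t$.

**Assumption 2 (Losses).** The vectors $\beta^0,\beta^1,\dots$ are independent, and $\mathbb P(\beta_{ij}^t=1)=p_{ij}>0$. □

Losses in the same round may be arbitrarily correlated, as happens when an agent stays silent. We set $p:=\min p_{ij}$ and give edge $\{i,j\}$ the length $\ell_{ij}:=1/p_{ij}+1/p_{ji}$. The diameter for these lengths is denoted by $\Delta$. Note that $\Delta\le 2D/p$ and $\sum_{\mathcal E}\ell_{ij}\le N^2/p$.

For linear rates we use the next assumption.

**Assumption 3 (Cost functions).** Each $\nabla f_i$ is $L_i$-Lipschitz continuous with $L_i>0$, and $f$ is $c$-strongly convex. □

We then write $L:=\sum_iL_i$, $\kappa:=L/c$, and $\sigma:=\sqrt{Lc}$, and denote the minimizer by $x^\star$.

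Our basic algorithm applies to the more general problem

$$\min_{x_1,\dots,x_N}\ \sum_{i=1}^N F_i(x_i)\qquad\text{s.t. } w_{ij}(x_i)=w_{ji}(x_j)\quad\forall\{i,j\}\in\mathcal E,\tag{2}$$

where the maps $w_{ij}(x)=A_{ij}x-a_{ij}$ are affine.

**Assumption 4 (Radius).** Each $F_i$ is closed, proper, and convex, with bounded domain. Problem (2) has a feasible point $(x_i^\star)$ and multipliers $\lambda^\star_{ij}=-\lambda^\star_{ji}$ such that

$$g_i^\star:=\sum_{j\in\mathcal N_i}A_{ij}^\top\lambda_{ij}^\star\in\partial F_i(x_i^\star).$$

The agents know $R>0$ such that $\|w_{ij}(x_i^\star)\|\le R/2$ and $\|w_{ij}(x)\|\le 3R/2$ for all $x\in\operatorname{dom}F_i$. □

## 3 Self-Tuning ADMM and Its Restarted Versions

We start from the ADMM of [3] and [5, Eq. (7)] with relaxation $\alpha=1/2$. For fixed link penalties $\rho_{ij}$, the usual Lyapunov argument bounds the expected Lagrangian gap of the averaged iterates by

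$$\frac1T\sum_{\{i,j\}\in\mathcal E}\ell_{ij}\Big(\frac{\rho_{ij}R^2}{4}+\frac{\|\lambda_{ij}^\star\|^2}{\rho_{ij}}\Big).\tag{3}$$

We use (3) only as a benchmark. Its smallest value is $\frac RT\sum\ell_{ij}\|\lambda^\star_{ij}\|$, and the minimizing penalties depend on the unknown multipliers.

We therefore let each agent keep its own penalty for each incident link. The two endpoints average their penalties. They raise them when the residual is large or when $z_{ij}$ outgrows $R\rho_{ij}$.

> **Algorithm 1** Self-Tuning ADMM (Agent $i$)
>
> **Initialization:** $z_{ij}^0=0$ and $\rho_{ij}^0=\rho_0>0$ for each $j\in\mathcal N_i$.
>
> **for** $t=0,1,\dots$ **do**
>
> 1. Compute, with a fixed selection rule,
> $$x_i^t\in\arg\min_x\Big\{F_i(x)+\sum_{j\in\mathcal N_i}\Big(\frac{\rho_{ij}^t}{2}\|w_{ij}(x)\|^2-\langle z_{ij}^t,w_{ij}(x)\rangle\Big)\Big\}.$$
> 2. Send $\rho_{ij}^t$ and $\hat z_{ij}^t:=2\rho_{ij}^tw_{ij}(x_i^t)-z_{ij}^t$ to each $j\in\mathcal N_i$.
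> 3. If the packet of $j$ arrives, set $r_{ij}^t:=\hat z_{ji}^t/\rho_{ji}^t-z_{ij}^t/\rho_{ij}^t$ and
> $$z_{ij}^{t+1}=\frac{z_{ij}^t+\hat z_{ji}^t}{2},\qquad \rho_{ij}^{t+1}=\max\Big\{\frac{\rho_{ij}^t+\rho_{ji}^t}{2}+\frac{\rho_{ji}^t\|r_{ij}^t\|^2}{25R^2},\ \frac{\|z_{ij}^{t+1}\|}{R}\Big\}.$$
> Otherwise leave $z_{ij}$ and $\rho_{ij}$ unchanged.

Compared with fixed-penalty ADMM, each packet carries one more scalar. We define

$$\lambda_{ij}^t:=z_{ij}^t-\rho_{ij}^tw_{ij}(x_i^t),\qquad \bar x_i:=\frac1T\sum_{t<T}x_i^t,\qquad\bar\lambda_{ij}:=\frac1T\sum_{t<T}\lambda_{ij}^t.$$

**Theorem 1.** *Consider Algorithm 1 under Assumptions 1, 2, and 4, and let*

$$B:=\sum_{\{i,j\}\in\mathcal E}\ell_{ij}\Big(\rho_0R^2+R\|\lambda_{ij}^\star\|\,\Lambda\Big(\frac{\|\lambda_{ij}^\star\|}{\rho_0R}\Big)\Big).$$

*Then, for all $T\ge1$ and all $\{i,j\}\in\mathcal E$,*

$$\mathbb E\Big|\sum_k\big(F_k(\bar x_k)-F_k(x_k^\star)\big)\Big|\le\frac{CB}T,\qquad \mathbb E\|w_{ij}(\bar x_i)-w_{ji}(\bar x_j)\|\le\frac{CR\ell_{ij}}T\,\Lambda\Big(\frac{B}{\rho_0R^2}\Big).$$

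Taking $\rho_0$ too small costs only a logarithm. Moreover, the bound holds for every optimal multiplier at once. For problem (1), we may choose the one that routes the optimal subgradients along shortest paths, although the agents never compute such paths.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that (1) has a solution $x^\star\in\mathbb B(0,R/2)$ and that each $f_i$ is $G_i$-Lipschitz on $\mathbb B(0,R)$, and let $G:=\sum_iG_i$. Run Algorithm 1 with $F_i=f_i+\iota_{\mathbb B(0,R)}$, $w_{ij}(x)=x$, and $\rho_0\le pG/(RN^2)$. Then, for every agent $k$ and all $T\ge1$,*

$$\mathbb Ef(\bar x_k)-f(x^\star)\le\frac{CGR\Delta}{T}\,\Lambda\Big(\frac G{\rho_0R}\Big).$$

To obtain a linear rate, we periodically recenter the primal and dual variables and halve the radius.

> **Algorithm 2** Restarted Self-Tuning ADMM (Agent $i$; parameters $T,R_0,\rho_0$)
>
> **Initialization:** $R=R_0$, $a_i=0$, and $a_{ij}=\mu_{ij}=0$ for each $j\in\mathcal N_i$.
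>
> **for** each epoch **do**
>
> 1. Run Algorithm 1 afresh for $T$ rounds with $w_{ij}(x)=x-a_{ij}$ and
> $$F_i(x)=f_i(x)-\sum_{j\in\mathcal N_i}\langle\mu_{ij},x\rangle+\iota_{\mathbb B(a_i,R)}(x).$$
> 2. For $T$ more rounds, send $(\bar x_i,\bar\lambda_{ij})$ to each $j\in\mathcal N_i$.
> 3. Set $a_i\leftarrow\bar x_i$, $\ a_{ij}\leftarrow\frac12(\bar x_i+\bar x_j)$, $\ \mu_{ij}\leftarrow\mu_{ij}+\frac12(\bar\lambda_{ij}-\bar\lambda_{ji})$, and $R\leftarrow R/2$. If nothing arrived from $j$ in Step 2, set $a_{ij}\leftarrow\bar x_i$ and keep $\mu_{ij}$.

**Theorem 2.** *Consider Algorithm 2 under Assumptions 1–3, with*

$$\rho_0\le\frac{\sigma}{N^2},\qquad R_0\ge\max\Big\{2\|x^\star\|,\ \frac1\sigma\sum_i\|\nabla f_i(x^\star)\|\Big\}.$$

*For $\delta\in(0,1]$, let $H_\delta:=1+\log\frac{\sigma}{\rho_0p\delta}$. There is an absolute constant $C_0$ such that, after $k$ epochs, the bound*

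$$\max_i\|a_i-x^\star\|\le2^{-k-1}R_0$$

*holds*

*(i) with certainty, if $p=1$ and $T\ge C_0D\sqrt\kappa\,H_1$;*

*(ii) with probability at least $1-k\delta$, if $T\ge C_0D\sqrt\kappa\,H_\delta^2/(p\delta)$.*

With $\rho_0=\sigma/N^2$, part (i) gives accuracy $\varepsilon R_0$ in $O(D\sqrt\kappa\log N\log(1/\varepsilon))$ rounds. For averaging with $\|\theta_i\|\le1$, we have $\kappa=1$ and may take $R_0=2$ and $\rho_0=1/N$. The local minimization is then a weighted mean followed by a projection onto a ball.

Finally, we remove the parameters. The agents try several values and compare the outcomes through the local residuals

$$\mathrm{res}_i:=\Big\|\nabla f_i(a_i)-\sum_{j\in\mathcal N_i}\mu_{ij}\Big\|+\sum_{j\in\mathcal N_i}\big(\|a_i-a_j\|+\|\mu_{ij}+\mu_{ji}\|\big).$$

> **Algorithm 3** Parameter-Free Self-Tuning ADMM (Agent $i$)
>
> **for** stage $k=1,2,\dots$ **do**
>
> 1. For each $K\in\{1,2,4,\dots,2^k\}$, perform the following trial.
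>    - Run $2K$ epochs of Algorithm 2 with $T=2^k/K$, $R_0=2^K$, and $\rho_0=2^{-K}$.
>    - Send $(a_i,\mu_{ij})$ to each neighbor for $2^k$ rounds and compute $\mathrm{res}_i$, set to $+\infty$ if data are missing.
>    - For $2^k$ rounds, forward the largest residual seen in this trial. The final value is the score of the trial.
> 2. Set the output to the vector $a_i$ of the first trial with the smallest score.

**Theorem 3.** *Consider Algorithm 3 under Assumptions 1–3. For $\varepsilon,\delta\in(0,1)$, let*

$$\Theta:=\Lambda\Big(N+L+\frac1c+\|x^\star\|+\sum_i\|\nabla f_i(x^\star)\|+\frac1{p\delta\varepsilon}\Big).$$

*At each round $t\ge CD\sqrt\kappa\,\Theta^5/(p\delta)$, with probability at least $1-\delta$, all outputs are within $\varepsilon$ of $x^\star$.*

When $p=1$ the algorithm is deterministic, so taking $\delta=1/2$ gives a sure statement.

## 4 Convergence Analysis

We regard Algorithm 1 as the interconnection of the links and the local minimizations. Section 4.1 describes one link. Section 4.2 shows that its accumulated disagreement is only logarithmic in its penalty. Section 4.3 gives a storage function that grows linearly with the penalties. Since linear growth dominates logarithmic growth, the two estimates can be combined, which we do in Section 4.4. The restarts are treated in Sections 4.5 and 4.6.

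Assumptions 1, 2, and 4 are in force in Sections 4.1–4.3.

### 4.1 Dynamics of a Link

Fix an edge $\{i,j\}$. We drop the indices and use a prime for the direction $(j,i)$. Thus $\rho=\rho_{ij}^t$, $\rho'=\rho_{ji}^t$, $w=w_{ij}(x_i^t)$, and so on. A superscript $+$ denotes the value stored if the packet arrives. It is determined by the state at time $t$. Define

$$y:=\frac z\rho,\quad\bar\rho:=\frac{\rho+\rho'}2,\quad m:=\min\{\rho,\rho'\},\quad \xi:=\frac{|\rho-\rho'|+(\rho^+-\bar\rho)+(\rho'^+-\bar\rho)}m.$$

Then $r=2w'-y'-y$, and the update gives

$$w'-w=\tfrac12(r-r'),\qquad \lambda+\lambda'=-(z^+-z)-(z'^+-z').\tag{4}$$

**Lemma 1.** *For every loss pattern and every round, the following bounds and their primed versions hold:*

*(a) $\|y\|\le R$, $\ \|r\|\le5R$, and $\bar\rho\le\rho^+\le(\rho+4\rho')/2$;*

*(b) $\max\{\rho,\rho'\}\le4m$, $\ m^t\le m^{t+1}\le9m^t$, and $0\le\xi\le11$;*

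*(c) $\|y^+-y-r/2\|\le3R\xi$, $\ \|y^+-y\|\le CR\sqrt\xi$, and $\|z^+-z\|\le CRm\sqrt\xi$.*

*Proof.* (a) The initialization and the penalty rule enforce $\|y\|\le R$. Hence $\|2w'-y'\|\le4R$ and $\|r\|\le5R$. The two entries of the maximum defining $\rho^+$ are then at most $\bar\rho+\rho'$ and $(\rho+4\rho')/2$.

(b) We prove the first bound by induction. If both packets arrive, both new penalties lie in $[\bar\rho,4\bar\rho]$. If only $\rho$ is updated, its new value lies in $[\rho'/2,4\rho']$. The other cases are symmetric or trivial.

Updated penalties are at least $\bar\rho\ge m$, and the smaller penalty becomes at most $17m/2$. This gives the second bound. The numerator of $\xi$ is at most $3m+\frac32(\rho+\rho')\le11m$.

(c) We have $z^+/\bar\rho=y+\frac{\rho'}{2\bar\rho}r$, and therefore

$$y^+-y-\frac r2=\frac{\rho'-\rho}{4\bar\rho}\,r-\frac{\rho^+-\bar\rho}{\bar\rho}\,y^+.$$

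This gives the first bound. The penalty rule implies $\|r\|^2\le25R^2\xi$. The remaining bounds follow from $\xi\le11$ and $z^+-z=\frac12(\rho'r+(\rho'-\rho)y)$. □

### 4.2 Penalty Subsystem

We need a dimension-free martingale estimate. The argument is due to Pinelis [18].

**Lemma 2.** *Let $\beta^t=\beta^t_{ij}$ and $q=p_{ij}$. Let $\omega^t$ be vectors determined by the losses before round $t$, with $\|\omega^t\|\le1$, and set $M^t:=\sum_{s<t}(\beta^s/q-1)\omega^s$. For $\eta\in(0,1]$ and $h>0$, with probability at least $1-2e^{-h}$,*

$$\|M^t\|\le2\eta\sum_{s<t}\|\omega^s\|^2+\frac h{\eta q}\qquad\text{for all }t.$$

*Proof.* The function $\Phi(v)=\cosh\|v\|$ is smooth and satisfies $\nabla^2\Phi\preceq\Phi I$. For a centered random vector $d$ with $\|d\|\le1$, Taylor's formula gives

$$\mathbb E\Phi(v+d)\le\Phi(v)\big(1+2\mathbb E\|d\|^2\big).$$

Take $d=\eta(\beta^t-q)\omega^t$. It follows that $\Phi(\eta qM^t)\exp(-2\eta^2q\sum_{s<t}\|\omega^s\|^2)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality, it stays below $e^h/2$ with probability at least $1-2e^{-h}$. Now use $\cosh s\ge e^s/2$. □

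**Lemma 3.** *Fix an edge, $T\ge1$, and $h>0$, and set $\mathcal H:=1+h+\log(m^T/\rho_0)$. With probability at least $1-4e^{-h}$,*

$$\Big\|\sum_{t<T}(w^t-w'^t)\Big\|\le CR\ell\,\mathcal H,\qquad\Big\|\sum_{t<T}(\lambda^t+\lambda'^t)\Big\|\le CR\ell\,m^T\mathcal H.\tag{5}$$

*If $p=1$, both bounds hold surely with $h=0$, and the second holds without the factor $\mathcal H$.*

*Proof.* All sums are over $t<T$. Put $q=p_{ij}$ and $\Xi:=\sum\xi^t$. Define

$$v:=\frac{\rho^+-\rho+(\rho'-\rho)_+}{m},\qquad \omega:=\Big(v,\ \frac{y^+-y}R,\ \frac{z^+-z}{Rm}\Big),$$

and define $v',\omega'$ symmetrically. Then $v+v'=\xi$ and $|v|\le2\xi$. By Lemma 1, $\|\omega\|^2\le C\xi\le C$.

Let $M^t=\sum_{s<t}(\beta^s/q-1)\omega^s$, and let $M'^t$ be its counterpart for the other direction. Apply Lemma 2 to constant multiples of $\omega$ and $\omega'$, with $\eta$ a small absolute constant. With probability at least $1-4e^{-h}$,

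$$M_*:=\max_{t\le T}\|M^t\|+\max_{t\le T}\|M'^t\|\le\tfrac12\Xi+C\ell h.\tag{6}$$

If $p=1$, then $M_*=0$. By definition,

$$\sum\omega^t=\frac1q\sum\beta^t\omega^t-M^T.\tag{7}$$

We first bound $\Xi$. Since $\beta^t(\rho^+-\rho)=\rho^{t+1}-\rho^t$, summation by parts and Lemma 1(b) give

$$\sum\frac{\rho^{t+1}-\rho^t}{m^t}=\frac{\rho^T}{m^T}-1+\sum\frac{\rho^{t+1}}{m^{t+1}}\Big(\frac{m^{t+1}}{m^t}-1\Big)\le3+4\sum\Big(\frac{m^{t+1}}{m^t}-1\Big).$$

If $\beta^t=1$ and $\rho<\rho'$, both penalties at time $t+1$ are at least $\bar\rho$. Hence $\beta^t(\rho'-\rho)_+\le2(m^{t+1}-m^t)$. Using $s-1\le4\log s$ on $[1,9]$, we obtain

$$\sum\beta^tv^t\le3+24\log(m^T/\rho_0).$$

Adding the first components of (7) for the two directions yields

$$\Xi\le C\ell\big(1+\log(m^T/\rho_0)\big)+M_*.$$

Together with (6), this proves

$$\Xi+M_*\le C\ell\,\mathcal H.\tag{8}$$

Next, $\sum\beta^t(y^+-y)=y^T$. The second component of (7) and Lemma 1(c) therefore give

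$$\Big\|\sum r^t/2\Big\|\le R/q+RM_*+3R\Xi.$$

The analogous bound holds for $r'$, so (4) and (8) imply the first claim.

Finally, $\sum\beta^t(z^+-z)=z^T$ and $\|z^T\|\le4Rm^T$. Writing $M_3$ for the third component of $M$, we have

$$\sum(z^+-z)=\frac{z^T}q-R\sum m^t(M_3^{t+1}-M_3^t).$$

Since $m^t$ is nondecreasing, summation by parts bounds the norm of the last sum by $2m^TM_*$. By (4),

$$\Big\|\sum(\lambda^t+\lambda'^t)\Big\|\le CRm^T(\ell+M_*),$$

which proves the remaining claims. □

Integrating the first tail bound in (5) over $h$ gives

$$\mathbb E\Big\|\sum_{t<T}(w^t-w'^t)\Big\|\le C_1R\ell\,\big(1+\mathbb E\log(m^T/\rho_0)\big)\tag{9}$$

for an absolute constant $C_1$. All expectations are finite, since there are finitely many loss patterns up to time $T$.

### 4.3 Storage Function

For each edge, let $u:=w_{ij}(x_i^\star)=w_{ji}(x_j^\star)$ and define

$$Q(\rho,z):=\frac{\|z\|^2}\rho-2\langle z,u\rangle+R^2\rho=\rho\big(\|y-u\|^2+R^2-\|u\|^2\big).$$

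For fixed $z$, this function is minimized at $\rho=\|z\|/R$, whatever the unknown $u$ is. This is the reason for the second term of the penalty rule. Set

$$V^t:=\sum_i\sum_{j\in\mathcal N_i}\frac{Q(\rho_{ij}^t,z_{ij}^t)}{p_{ij}},\qquad g_i^t:=\sum_{j\in\mathcal N_i}A_{ij}^\top\lambda_{ij}^t.$$

Optimality of $x_i^t$ gives $g_i^t\in\partial F_i(x_i^t)$. Since $\|u\|\le R/2$,

$$V^0=\rho_0R^2\sum_{\mathcal E}\ell_{ij},\qquad V^t\ge\tfrac34R^2\sum_{\mathcal E}\ell_{ij}m_{ij}^t.\tag{10}$$

**Lemma 4.** *Conditionally on the losses before round $t$,*

$$\mathbb E_tV^{t+1}\le V^t-2\sum_i\langle x_i^t-x_i^\star,g_i^t\rangle.$$

*Proof.* Expanding squares gives

$$Q(\rho',\hat z')=Q(\rho',z')-4\langle w'-u,\lambda'\rangle,$$

$$Q(\bar\rho,z^+)=\tfrac12Q(\rho,z)+\tfrac12Q(\rho',\hat z')-\frac{\rho\rho'}{2(\rho+\rho')}\|r\|^2.$$

By Lemma 1(b), the subtracted term is at least $\rho'\|r\|^2/10$. Raising the penalty from $\bar\rho$ to $\bar\rho+\rho'\|r\|^2/(25R^2)$ increases $Q$ by at most $\rho'\|r\|^2/25$. Raising it further to $\|z^+\|/R$, when the rule requires this, does not increase $Q$. Thus

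$$Q(\rho^+,z^+)\le\tfrac12Q(\rho,z)+\tfrac12Q(\rho',z')-2\langle w'-u,\lambda'\rangle.$$

The weight $1/p_{ij}$ cancels the probability of an update. Hence $\mathbb E_tV^{t+1}-V^t$ is the sum of $Q(\rho^+,z^+)-Q(\rho,z)$ over all directed links. Summing the last inequality and using $w_{ij}(x_i^t)-u=A_{ij}(x_i^t-x_i^\star)$ proves the claim. □

### 4.4 Proof of Theorem 1 and Corollary 1

Define

$$S:=\frac1T\sum_{t<T}\sum_i\langle x_i^t-x_i^\star,g_i^t-g_i^\star\rangle,\qquad Y:=\sum_{t<T}\sum_i\langle x_i^t-x_i^\star,g_i^\star\rangle.$$

Monotonicity of $\partial F_i$ gives $S\ge0$. Antisymmetry of $\lambda^\star$ gives $Y=\sum_{\mathcal E}\langle\lambda^\star_{ij},\sum_t(w^t-w'^t)\rangle$.

On each edge with $\lambda_{ij}^\star\ne0$, apply (9) and the inequality $\log(m/\rho_0)\le m/b+\log(b/\rho_0)$ with $b=8C_1\|\lambda_{ij}^\star\|/R$. This yields

$$\mathbb E|Y|\le\tfrac18R^2\,\mathbb E\sum_{\mathcal E}\ell_{ij}m_{ij}^T+CB.\tag{11}$$

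Summing Lemma 4 over time gives $\mathbb E[V^T+2TS]\le V^0+2\mathbb E|Y|$. By (10) and (11),

$$\mathbb E\Big[R^2\sum_{\mathcal E}\ell_{ij}m_{ij}^T+TS\Big]\le CB.\tag{12}$$

In particular, $\mathbb E|Y|\le CB$. Convexity gives

$$0\le\sum_i\big(F_i(\bar x_i)-F_i(x_i^\star)\big)-\frac YT\le S,$$

which proves the first bound of Theorem 1. By Jensen's inequality and (12), $\mathbb E\log(m_{ij}^T/\rho_0)\le\log(CB/(\rho_0R^2))$. Substituting this into (9) proves the second bound. □

For problem (1), we use the following routing argument. Suppose that $\sum_ig_i^\star=0$ and $\sum_i\|g_i^\star\|\le G$. Send each $g_i^\star$ to agent $1$ along a shortest path for the lengths $\ell_{ij}$. The total flow $\lambda^\star$ is antisymmetric and satisfies

$$\sum_{j\in\mathcal N_i}\lambda_{ij}^\star=g_i^\star,\qquad\|\lambda_{ij}^\star\|\le G,\qquad\sum_{\mathcal E}\ell_{ij}\|\lambda_{ij}^\star\|\le\Delta G.\tag{13}$$

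To prove Corollary 1, choose subgradients $g_i^\star\in\partial f_i(x^\star)$ that sum to zero. They satisfy $\|g_i^\star\|\le G_i$, so Assumption 4 holds with the multipliers (13). Let $H=\Lambda(G/(\rho_0R))$. The condition on $\rho_0$ gives $B\le2GR\Delta H$ and $\Delta\le G/(\rho_0R)$. Hence $\Lambda(B/(\rho_0R^2))\le CH$.

Summing the second bound of Theorem 1 along a shortest path gives $\mathbb E\|\bar x_i-\bar x_k\|\le CR\Delta H/T$. The corollary now follows from

$$f(\bar x_k)\le\sum_if_i(\bar x_i)+\sum_iG_i\|\bar x_k-\bar x_i\|.\qquad\square$$

### 4.5 Proof of Theorem 2

Call the state of Algorithm 2 *$R$-accurate* if $a_{ij}=(a_i+a_j)/2$ and $\mu_{ij}=-\mu_{ji}$ on every edge, and

$$\max_i\|a_i-x^\star\|\le\frac R2,\qquad\sum_i\Big\|\nabla f_i(x^\star)-\sum_{j\in\mathcal N_i}\mu_{ij}\Big\|\le\sigma R.\tag{14}$$

The initial state is $R_0$-accurate. It suffices to show that one epoch turns an $R$-accurate state into an $R/2$-accurate one, surely in case (i) and with conditional probability at least $1-\delta$ in case (ii).

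In case (i), set $\delta=1$ and $J=1$. In case (ii), set $J=H_\delta$. Write

$$H=H_\delta,\qquad \eta:=\frac{D\sqrt\kappa\,HJ}{p\delta T}\le\frac1{C_0}.$$

The condition on $\rho_0$ gives $H\ge1+\log(N^2/\delta)$.

*Estimates for one epoch.* The point $x^\star$ lies in each $\mathbb B(a_i,R)$, and $\|x^\star-a_{ij}\|\le R/2$. On $\mathbb B(a_i,R)$ we have $\|x-a_{ij}\|\le3R/2$. The vectors $g_i^\star=\nabla f_i(x^\star)-\sum_j\mu_{ij}$ sum to zero. Thus Assumption 4 holds with the multipliers (13) for $G=\sigma R$, and

$$B\le C\sigma R^2DH/p.$$

In case (ii), each of the following events fails with probability at most $\delta/3$:

- the bracket in (12) is at most $CB/\delta$, by Markov's inequality;
- the bounds (5) hold on all edges with $h=\log(12N^2/\delta)$, by a union bound;
- every directed link delivers a packet in Step 2, since $N^2e^{-pT}\le\delta/3$ for large $C_0$.

In case (i), the lossless versions of these statements hold surely. On the first event, $\log(m_{ij}^T/\rho_0)\le CH$ on every edge. Using $\sigma=c\sqrt\kappa$, we conclude that

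$$\max_{i,k}\|\bar x_i-\bar x_k\|\le\frac{C\eta R}{\sqrt\kappa},\qquad S\le C\eta cR^2,\qquad\sum_{\mathcal E}\|\bar\lambda_{ij}+\bar\lambda_{ji}\|\le C\eta cR.\tag{15}$$

Write

$$g_i^t-g_i^\star=\nabla f_i(x_i^t)-\nabla f_i(x^\star)+\nu_i^t,$$

where $\nu_i^t$ is normal to $\mathbb B(a_i,R)$ at $x_i^t$. This ball contains $\mathbb B(x^\star,R/2)$, so $\langle x_i^t-x^\star,\nu_i^t\rangle\ge\frac R2\|\nu_i^t\|$.

*Primal error.* Let $b_i(x):=f_i(x)-f_i(x^\star)-\langle\nabla f_i(x^\star),x-x^\star\rangle$. Convexity gives $\sum_ib_i(\bar x_i)\le S$. Since $b_i$ is nonnegative and $L_i$-smooth, $\|\nabla b_i\|^2\le2L_ib_i$. Hence

$$b_i(\bar x_k)\le2b_i(\bar x_i)+L_i\|\bar x_k-\bar x_i\|^2.$$

Summing over $i$ and using (15), we get

$$\frac c2\|\bar x_k-x^\star\|^2\le\sum_ib_i(\bar x_k)\le C(\eta+\eta^2)cR^2.$$

For large $C_0$, this gives $\|\bar x_k-x^\star\|\le R/4$ for every $k$.

*Dual error.* Let $\bar g_i=\sum_j\bar\lambda_{ij}$ be the time average of $g_i^t$. Cocoercivity of $\nabla f_i$ gives

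$$S\ge\frac1T\sum_{t<T}\sum_i\Big(\frac{\|\nabla f_i(x_i^t)-\nabla f_i(x^\star)\|^2}{L_i}+\frac R2\|\nu_i^t\|\Big).$$

By the Cauchy–Schwarz inequality, $\sum_i\|\bar g_i-g_i^\star\|\le\sqrt{LS}+2S/R$. The updated offsets $\mu^{\rm new}$ are antisymmetric and satisfy

$$\nabla f_i(x^\star)-\sum_j\mu^{\rm new}_{ij}=g_i^\star-\bar g_i+\frac12\sum_j(\bar\lambda_{ij}+\bar\lambda_{ji}).$$

By (15) and $c\le\sigma$, the norms of these vectors sum to at most $C\sqrt\eta\,\sigma R$. For large $C_0$, this is at most $\sigma R/2$. The new state is therefore $R/2$-accurate. □

### 4.6 Proof of Theorem 3

Let $\mathrm{res}:=\max_i\mathrm{res}_i$. For arbitrary values of $a_i$ and $\mu_{ij}$, we have $\|\sum_i\nabla f_i(a_i)\|\le N\,\mathrm{res}$ and $\|a_i-a_j\|\le D\,\mathrm{res}$ for all pairs of agents. Strong convexity then gives

$$\max_i\|a_i-x^\star\|\le\frac1c\max_i\|\nabla f(a_i)\|\le\frac{N(1+L)}c\,\mathrm{res}.\tag{16}$$

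Conversely, an $R$-accurate state has $\mathrm{res}\le(2L+N)R$ by (14).

Choose a power of two $K\le C\Theta$ large enough that $R_0=2^K$ and $\rho_0=2^{-K}$ satisfy the conditions of Theorem 2, and that

$$N(1+L)(2L+N)2^{-K}\le c\,\varepsilon.$$

Then $H_{\delta/(4K)}\le C\Theta$. Let $k_*$ be the least integer with $2^{k_*}\ge C_2D\sqrt\kappa\,\Theta^4/(p\delta)$, where $C_2$ is a large absolute constant.

Fix a stage $k\ge k_*$. The trial with this $K$ satisfies the condition of Theorem 2(ii) with $\delta/(4K)$ in place of $\delta$. By Section 4.5, it ends in a $2^{-K}$-accurate state with probability at least $1-\delta/2$.

Split each forwarding phase into $D$ windows of $\lfloor2^k/D\rfloor$ rounds. The probability that some directed link is silent throughout one of these windows, or throughout an exchange of $(a_i,\mu_{ij})$, is at most

$$(k+1)(D+1)N^2\exp\big(-p\lfloor2^k/D\rfloor\big).$$

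For large $C_2$, this is at most $\delta/2$ for every $k\ge k_*$. Outside this event, all agents know the true value of $\mathrm{res}$ for every trial and select the same trial. On both good events, (16) bounds their errors by $\varepsilon$.

Stage $k$ lasts $6(k+1)2^k$ rounds, and $k_*\le C\Theta$. Hence, at every round covered by the theorem, the last completed stage has index at least $k_*$. □

## 5 Comparison with Linear Protocols

We now consider scalar averaging without losses. Each agent has a local numbering of its links, which is part of the network. We call a protocol *linear and anonymous* if it has the form

$$s_i^0=\gamma_i\theta_i,\qquad s_i^{t+1}=P_i^ts_i^t+\sum_{j\in\mathcal N_i}P_{ij}^ts_j^t,\qquad\hat\theta_i^t=\langle o_i^t,s_i^t\rangle,\tag{17}$$

with states of any finite dimension, and its coefficients are computed by the same deterministic procedure at every agent. This procedure may use $N$, $D$, the link numbers, and any finite amount of communication, but not the data $\theta_i$.

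The class contains gossip with Metropolis weights, the protocol of [17], and the ADMM consensus layer of [5] with any $\rho$ and $\alpha$ chosen in this way and $z^0=0$. It also contains GIANT-ADMM and Jacobi-ADMM [5] with such parameters, started at zero on the costs $\frac12(x-\theta_i)^2$.

**Theorem 4.** *Let $N\ge6$ be even. Suppose that, after $t$ rounds, every output of a linear anonymous protocol is within $1/3$ of the average, for all networks with $N$ agents and diameter $3$ and all $\theta\in\{-1,1\}^N$. Then $t\ge(N-4)/7$.*

*Proof.* We combine Angluin's covering argument [1] with the following result of Nisan and Szegedy [15]: a real polynomial that is within $1/3$ of the OR function at every point of $\{0,1\}^k$ has degree at least $\sqrt{k/6}$.

Let $N=2b$. Assign signs $\tau_{vw}=\tau_{wv}\in\{-1,1\}$ to the edges of the complete graph on $\{1,\dots,b\}$, with $\tau_{1w}=1$ for all $w$. This leaves $k=(b-1)(b-2)/2$ free signs. The network $\mathcal G_\tau$ has agents $(v,s)$ with $s=\pm1$. For each $w\ne v$, agent $(v,s)$ is linked to $(w,s\tau_{vw})$. Its links are numbered in increasing order of $w$.

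We claim that $\mathcal G_\tau$ has diameter $3$ whenever $\tau\ne\mathbf 1$. There is then a triangle whose signs have product $-1$. Every vertex lies on such a negative triangle. Indeed, the three triangles joining an outside vertex to the sides of a negative triangle have total sign $-1$. Hence $(v,1)$ and $(v,-1)$ are at distance at most $3$. They are not adjacent and have no common neighbor, so the distance is exactly $3$.

It remains to join $(v,s)$ to $(w,-s\tau_{vw})$. If $vw$ lies on a negative triangle, two steps suffice. Otherwise, take a negative triangle $v,a,a'$. The path $v,a,a',w$ has sign $-\tau_{va'}\tau_{a'w}=-\tau_{vw}$, which proves the claim.

By induction on its communication steps, the procedure that computes the coefficients has, at agent $(v,s)$, a state that depends only on $v$. The coefficients in (17) therefore depend on neither $s$ nor $\tau$.

Give agent $(v,s)$ the datum $s$. Its state at time $t$ is $s\,\pi_v^t(\tau)$, where

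$$\pi_v^0=\gamma_v,\qquad\pi_v^{t+1}=P_v^t\pi_v^t+\sum_{w\ne v}\tau_{vw}P_{vw}^t\pi_w^t.$$

Thus the output of agent $(1,1)$ is a polynomial $\phi(\tau)$ of degree at most $t$. The average is zero, so $|\phi(\tau)|\le1/3$ for every $\tau\ne\mathbf 1$.

Now give every agent the datum $1$, on any $\mathcal G_\tau$ with $\tau\neq\mathbf 1$. The state of $(v,s)$ is then $\pi_v^t(\mathbf 1)$, so $|\phi(\mathbf 1)-1|\le1/3$.

In the variables $(1-\tau_{vw})/2$, the polynomial $1-\phi$ is therefore within $1/3$ of OR. Consequently,

$$t\ge\sqrt{k/6}\ge\frac{b-2}{\sqrt{12}}\ge\frac{N-4}7.\qquad\square$$

The linear dependence on $N$ in [17] is thus optimal within this class, even at diameter $3$. Algorithm 2 is also deterministic and anonymous, and by Theorem 2(i) it reaches the same accuracy on these networks in $O(\log N)$ rounds.

## 6 Conclusions

A local penalty rule lets distributed ADMM match, up to a logarithm, the standard bound for the best link penalties while retaining its tolerance to packet losses. For consensus optimization, the resulting rates depend on the diameter rather than on a spectral gap. No deterministic linear anonymous protocol has this property.

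The results count communication rounds and assume exact local minimization, static costs, and losses that are independent over time. The restarts use a common round counter. We have not proved a tracking guarantee for time-varying signals, which would be needed to place the rule inside the single-loop Newton schemes of [5].

## References

1. Angluin, D.: Local and global properties in networks of processors. In: ACM Symposium on Theory of Computing, pp. 82–93 (1980)
2. Bastianello, N., Carli, R.: ADMM for dynamic average consensus over imperfect networks. IFAC-PapersOnLine **55**(13), 228–233 (2022)
3. Bastianello, N., Carli, R., Schenato, L., Todescato, M.: Asynchronous distributed optimization over lossy networks via relaxed ADMM: Stability and linear convergence. IEEE Transactions on Automatic Control **66**(6), 2620–2635 (2021)
4. Boyd, S., Diaconis, P., Xiao, L.: Fastest mixing Markov chain on a graph. SIAM Review **46**(4), 667–689 (2004)
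5. Carnevale, G., Bastianello, N., Notarstefano, G., Carli, R.: Distributed Newton optimization with ADMM-based consensus. Springer (2025). DOI 10.1007/978-3-031-83191-1_20
6. Chen, X., Kuruzov, I., Scutari, G.: A line-search-free method for adaptive decentralized optimization. arXiv:2605.00711 (2026)
7. Chung, F.R.K., Faber, V., Manteuffel, T.A.: An upper bound on the diameter of a graph from eigenvalues associated with its Laplacian. SIAM Journal on Discrete Mathematics **7**(3), 443–457 (1994)
8. Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for online learning and stochastic optimization. Journal of Machine Learning Research **12**, 2121–2159 (2011)
9. He, B.S., Yang, H., Wang, S.L.: Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. Journal of Optimization Theory and Applications **106**(2), 337–356 (2000)
10. Hendrickx, J.M.: Views in a graph: To which depth must equality be checked? IEEE Transactions on Parallel and Distributed Systems **25**(7), 1907–1912 (2014)
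11. Iutzeler, F., Bianchi, P., Ciblat, P., Hachem, W.: Asynchronous distributed optimization using a randomized alternating direction method of multipliers. In: IEEE Conference on Decision and Control (2013)
12. Ivgi, M., Hinder, O., Carmon, Y.: DoG is SGD's best friend: A parameter-free dynamic step size schedule. In: International Conference on Machine Learning (2023)
13. Kuruzov, I., Scutari, G., Gasnikov, A.: Achieving linear convergence with parameter-free algorithms in decentralized optimization. In: Advances in Neural Information Processing Systems (2024)
14. Lorenz, D.A., Tran-Dinh, Q.: Non-stationary Douglas–Rachford and alternating direction method of multipliers: Adaptive step-sizes and convergence. Computational Optimization and Applications **74**, 67–92 (2019)
15. Nisan, N., Szegedy, M.: On the degree of Boolean functions as real polynomials. Computational Complexity **4**, 301–313 (1994)
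16. Olesker-Taylor, S., Zanetti, L.: Geometric bounds on the fastest mixing Markov chain. In: Innovations in Theoretical Computer Science (2022)
17. Olshevsky, A.: Linear time average consensus and distributed optimization on fixed graphs. SIAM Journal on Control and Optimization **55**(6), 3990–4014 (2017)
18. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability **22**(4), 1679–1706 (1994)
19. Roulet, V., d'Aspremont, A.: Sharpness, restart, and acceleration. SIAM Journal on Optimization **30**(1), 262–289 (2020)
20. Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massoulié, L.: Optimal algorithms for smooth and strongly convex distributed optimization in networks. In: International Conference on Machine Learning (2017)
21. Scaman, K., Bach, F., Bubeck, S., Lee, Y.T., Massoulié, L.: Optimal algorithms for non-smooth distributed optimization in networks. In: Advances in Neural Information Processing Systems (2018)
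22. Sherman, J.: Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In: ACM Symposium on Theory of Computing (2017)
23. Xu, Z., Taylor, G., Li, H., Figueiredo, M.A.T., Yuan, X., Goldstein, T.: Adaptive consensus ADMM for distributed optimization. In: International Conference on Machine Learning (2017)
24. Coefficient-specific communication trees for consensus ADMM in decentralized imaging. arXiv:2612.24824 (2026)
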